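\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sv}{\varphi}
\newcommand{\C}{\mathcal{C}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}

\title{A Short Proof of the Layered Shapley Guarantee\\ for Data Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shapley value of a data point is an average over exponentially many coalitions. For problems where the marginal contribution to a coalition of size $k$ is at most $c/k$, Watson, Andreeva, Yang and Sarkar stated that their Layered Shapley Algorithm finds an $(\alpha,\beta)$-approximation from $O(\ln n)$ sampled coalitions. We give a short, self-contained proof. It applies Markov's inequality to the total error, and needs neither a concentration theorem nor a union bound over the layers. The proof keeps the original sample sizes. It covers every $n\ge2$, $\alpha$ and $\beta$, once three boundary cases in which the printed algorithm fails are corrected. It also shows that the factor $\ln n$ can be removed from the sample complexity.
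\end{abstract}

\section{Introduction}

When many people contribute data to a learning task, the Shapley value~\cite{shapley} is a standard way to divide the credit among them~\cite{ghorbani}. Each term in its definition requires training models on a subset of the data, so in practice it is estimated by sampling. The number and the sizes of the sampled subsets determine the cost of a query, and also how much data the query touches.

Watson, Andreeva, Yang and Sarkar~\cite{wayS} observed that for stable learners, one point changes the utility of $k$ other points by only $O(1/k)$. Their Layered Shapley Algorithm groups the coalitions into layers by size, and takes a number of samples proportional to $1/k^2$ from layer $k$. Their main theorem~\cite[Theorem 3.3]{wayS} says that the result is an $(\alpha,\beta)$-approximation with coalition sample complexity $O(\ln n)$.

Their argument applies Hoeffding's inequality in each layer, takes a union bound, and averages the errors. This asks every layer to be accurate separately, which is more than the theorem needs. It is also more than is true, since most layers receive much less than one sample in expectation (Observation~\ref{obs:limits}). Rounding the sample sizes up removes this obstacle, but costs at least $n-1$ samples.

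\myparagraph{Our contributions.} We bound the total error directly. With the sample sizes of~\cite{wayS}, all layers have the same variance bound, and no single sample can move the estimate far. One exponential moment then gives the theorem (Subsection~\ref{sec:layered}). The complete proof is Appendix~\ref{app:main}, and it uses only independence, Markov's inequality and the power series of $e^x$. The method is the classical one of Bernstein. Our contribution is to show that it settles this theorem in a few lines, with the original constants and for all $n$.

The failure probability we obtain does not depend on $n$, so the sample complexity improves from $O(c^2\alpha^{-2}\ln(n/\beta))$ to $O(c^2\alpha^{-2}\ln(2/\beta))$. As a supplement, Subsection~\ref{sec:dp} gives direct bounds on data access and on the noise needed for privacy. Further properties are collected in Subsection~\ref{sec:properties}, and earlier work is discussed in Section~\ref{sec:related}. All proofs are in the appendix.

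\section{Preliminaries}

\subsection{The Shapley value}

Let $N$ be a set of $n\ge2$ data points, let $v:2^N\to\mathbb{R}$ be a value function, and fix $i\in N$. For $C\subseteq N\setminus\{i\}$, write $v_i(C)=v(C\cup\{i\})-v(C)$. \emph{Layer} $k$ is the family $\C_k$ of the $k$-element subsets of $N\setminus\{i\}$, and it has $w_k=\binom{n-1}{k}$ members. The Shapley value of $i$ is
\[
\sv_i=\frac{v_i(\emptyset)}{n}+\frac1n\sum_{k=1}^{n-1}\frac1{w_k}\sum_{C\in\C_k}v_i(C).
\]
An estimate $\hat\sv_i$ is an \emph{$(\alpha,\beta)$-approximation} if $\Pr(\abs{\hat\sv_i-\sv_i}\ge\alpha)\le\beta$, where $\alpha>0$ and $0<\beta<1$. As in~\cite{wayS}, the \emph{coalition sample complexity} is the expected number of sampled coalitions.

Throughout, we make the diminishing returns assumption of~\cite{wayS}: for some $c>0$,
\begin{equation}\label{eq:decay}
\abs{v_i(C)}\le \frac ck\qquad\text{for all } C\in\C_k,\quad 1\le k\le n-1.
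\end{equation}
This holds, for example, for the validation loss of a learner with uniform stability $O(1/k)$~\cite{bousquet}. We write $H_r=\sum_{k=1}^r1/k$, with $H_0=0$.

\subsection{Differential privacy}

A query for $\sv_i$ should protect the records other than $i$. As in the appendix of~\cite{wayS}, two datasets are \emph{neighbours} if they differ only in one record $j\ne i$. A mechanism is \emph{$\epsilon$-differentially private}~\cite{dwork} if passing to a neighbour changes the probability of any output event by a factor of at most $e^\epsilon$. In statements about privacy, $v(C)$ depends only on the records in $C$ and on public information, and~\eqref{eq:decay} holds for every dataset.

\section{Algorithms and analysis}

\subsection{The Layered Shapley Algorithm}\label{sec:layered}

Algorithm~\ref{alg:layered} is the algorithm of~\cite{wayS}. We have made its logarithmic factor a parameter $\Lambda$; the original choice is $\Lambda=\ln(2n/\beta)$.

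\begin{algorithm}[hbt]
\caption{Layered Shapley Algorithm~\cite{wayS}, with boundary cases corrected}\label{alg:layered}
\begin{algorithmic}[1]
\Require $N$, $v$, $i$, the constant $c$ of~\eqref{eq:decay}, and parameters $\alpha,\Lambda>0$
\State \textbf{if} $\alpha>c/2$ \textbf{then return} $v_i(\emptyset)/n$
\For{$k=1,\dots,n-1$}
  \State $m_k\gets \dfrac{c^2\Lambda}{2\alpha^2k^2}$,\qquad $p_k\gets\min\{1,\,m_k/w_k\}$
  \State Put each $C\in\C_k$ in $S_k$ independently with probability $p_k$
  \State $\hat\phi_i^k\gets\dfrac1{p_kw_k}\sum_{C\in S_k}v_i(C)$
\EndFor
\State \textbf{return} $\hat\sv_i=\frac1n\bigl(v_i(\emptyset)+\sum_{k=1}^{n-1}\hat\phi_i^k\bigr)$
\end{algorithmic}
\end{algorithm}

We made three corrections to the printed pseudocode. None of them increases the sample sizes.
\begin{enumerate}
\item We cap $p_k$ at $1$. Otherwise the algorithm is undefined when $m_k>w_k$.
\item We restore the term $v_i(\emptyset)/n$, at the cost of one evaluation. Assumption~\eqref{eq:decay} does not restrict this term, so omitting it causes an arbitrary bias.
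\item Line 1 answers without sampling when $\alpha>c/2$. Without some such provision the theorem is false (Observation~\ref{obs:limits}).
\end{enumerate}
The original pseudocode specifies only the inclusion probabilities, and we take the inclusions to be independent. The other natural reading, with $m_k$ draws from layer $k$, has the same proof (Subsection~\ref{sec:properties}).

\begin{theorem}\label{thm:main}
For all $n\ge2$ and $\alpha,\Lambda>0$, Algorithm~\ref{alg:layered} satisfies
\[
\Pr(\abs{\hat\sv_i-\sv_i}\ge\alpha)\le4e^{-\Lambda},
\]
and its coalition sample complexity is at most $\frac{\pi^2c^2}{12\alpha^2}\Lambda$. In particular, for every $\beta\in(0,1)$:
\begin{enumerate}
\item[(a)] with $\Lambda=\ln(2n/\beta)$, it gives an $(\alpha,\beta)$-approximation with sample complexity $O(\ln n)$;
\item[(b)] with $\Lambda=\ln(4/\beta)$, it gives an $(\alpha,\beta)$-approximation with a sample complexity bound independent of $n$.
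\end{enumerate}
\end{theorem}

Part (a) is the main theorem of~\cite{wayS}. The proof, in Appendix~\ref{app:main}, measures the error in units of $\alpha/\Lambda$. In these units each sample contributes at most $1$, and the total variance is at most $(1+\Lambda)/4$. An error of $\Lambda$ units is therefore exponentially unlikely.

The next observation explains why the proof cannot proceed layer by layer, and why line 1 is present. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{observation}\label{obs:limits}
Let $\Lambda=\ln(2n/\beta)$. Consider the game with $v(\emptyset)=0$ and $v(C)=cH_{\abs C-1}$ for $C\neq\emptyset$, which satisfies~\eqref{eq:decay}.
\begin{enumerate}
\item[(a)] Fix $c$, $\beta$ and $\alpha\le c/2$. For large $n$, some $\hat\phi_i^k$ misses its mean by more than $\alpha$ with probability $\Omega(1/\ln n)$. The argument in~\cite{wayS} needs this probability to be at most $\beta/n$.
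\item[(b)] For every $n\ge2$ there are $\alpha$ and $\beta$ for which Algorithm~\ref{alg:layered} without line 1 is not an $(\alpha,\beta)$-approximation, although the first two corrections have no effect.
\end{enumerate}
\end{observation}

\subsection{Data access and differential privacy}\label{sec:dp}

The paper~\cite{wayS} follows its main theorem with statements on data access and privacy. We record versions of both for Algorithm~\ref{alg:layered}. Recall that $m_1=c^2\Lambda/(2\alpha^2)$.

\begin{theorem}\label{thm:dp}
\begin{enumerate}
\item[(a)] Each record $j\ne i$ is used with probability at most $m_1H_{n-1}/(n-1)$.
\item[(b)] Let $r$ be independent Laplace noise of scale $\sigma\ge\max\{c/m_1,\ 3c/(n\epsilon)\}$. Releasing only $\hat\sv_i+r$ is $\epsilon$-differentially private.
\end{enumerate}
\end{theorem}

Part (a) has the same order as~\cite[Theorem 3.4]{wayS}, with $H_{n-1}/(n-1)$ in place of $(\ln n)/n$. Part (b) is another exponential moment bound, and uses no theorem on amplification by sampling. It justifies the noise scale in the statement of~\cite[Theorem 3.5]{wayS} when $\epsilon\le1$ and $n\ge6$ (Appendix~\ref{app:dp}). We make no claim about that scale for other parameters, or about the smaller scale in the appendix of~\cite{wayS}.

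\subsection{Properties and other observations}\label{sec:properties}

\myparagraph{Fixed numbers of draws.} In each layer with $m_k<w_k$, one may instead make $\lfloor m_k\rfloor$ independent uniform draws, and one more with probability $m_k-\lfloor m_k\rfloor$. Appendix~\ref{app:main} then applies with one variable for each potential draw in place of one for each coalition. These variables are independent and obey the same bound. In each layer, their means and their second moments have the same sums as before.

\myparagraph{Large datasets.} The bound $2\Lambda/n^2$ on the second moments of a layer in Appendix~\ref{app:main} holds for every $\alpha$. So even without line 1, Chebyshev's inequality bounds the failure probability by $2/(n\Lambda)$. For the original $\Lambda>1$, line 1 can therefore be deleted whenever $n\ge2/\beta$.

\myparagraph{The number of samples.} The number $M$ of sampled coalitions is a sum of independent indicators, so $\E\,2^M\le e^{\E M}$. By Markov's inequality, $M\le2\E M+2\ln(1/\beta)$ with probability at least $1-\beta$.

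\myparagraph{The scale of the values.} By~\eqref{eq:decay}, $\sv_i$ lies within $cH_{n-1}/n$ of $v_i(\emptyset)/n$. Sampling is thus informative only when $\alpha$ is below this scale. Theorem~\ref{thm:main} covers that range, since it allows $\alpha$ and $\beta$ to depend on $n$ in any way.

\section{Related Work}\label{sec:related}

\textbf{Stratified estimation.} Maleki et al.~\cite{maleki} stratify coalitions by size and combine Hoeffding bounds for the separate strata. The algorithm, the assumption~\eqref{eq:decay} and the statement of Theorem~\ref{thm:main}(a) are due to Watson et al.~\cite{wayS}, whose analysis follows the same pattern. Their later paper with Kujawa and Elahi~\cite{accelerated} treats stochastic gradient descent. It uses Hoeffding's or Bernstein's inequality within each layer, again followed by a union bound, and it samples every layer that it estimates.

Wu et al.~\cite{wu} study the total variance of a stratified estimator, and use stability to motivate an allocation proportional to $1/(k+1)$. Their confidence factor is $\log(2/\beta)$, so avoiding the cost of a union bound is not new in itself. Their estimator also samples every layer. Tamine et al.~\cite{tamine} identify $(\log n)/n$ as the scale of Shapley values for smooth utilities. We know of no earlier proof of Theorem~\ref{thm:main}(a) that handles the layers with $m_k<1$.

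\textbf{Sampling and concentration.} Weighting by inverse inclusion probabilities goes back to Horvitz and Thompson~\cite{ht}. Musco and Witter~\cite{musco} use independent inclusion with probabilities capped at $1$ in a regression estimator of Shapley values. The exponential moment step in Appendix~\ref{app:main} is the standard one behind the inequalities of Bernstein and Bennett~\cite[Chapter 2]{blm}.

\textbf{Private valuation.} Fu, Wang and Chandrasekaran~\cite{fu} survey the obstacles to private data valuation. Fay, Mair and Sj\"olund~\cite{fay} analyse privacy under independent importance sampling of records. Theorem~\ref{thm:dp}(b) is in the same spirit, with coalitions as the sampled objects.

\section{Conclusion}

The accuracy of the Layered Shapley Algorithm follows from one exponential moment of its total error. This view shortens the proof, covers the sparsely sampled layers, and removes the factor $\ln n$. The argument uses the worst-case bound~\eqref{eq:decay}, and does not address learners that are stable only in expectation.

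\begin{thebibliography}{99}

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference}, pages 265--284, 2006.

\bibitem{fay} D.~Fay, S.~Mair, and J.~Sj\"olund. Personalized privacy amplification via importance sampling. arXiv:2307.10187, 2023.

\bibitem{fu} Y.~Fu, T.~Wang, and V.~Chandrasekaran. Challenges in enabling private data valuation. arXiv:2603.00342, 2026.

\bibitem{ghorbani} A.~Ghorbani and J.~Zou. Data Shapley: Equitable valuation of data for machine learning. In \emph{International Conference on Machine Learning}, pages 2242--2251, 2019.

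\bibitem{ht} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47:663--685, 1952.

\bibitem{maleki} S.~Maleki, L.~Tran-Thanh, G.~Hines, T.~Rahwan, and A.~Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.

\bibitem{musco} C.~Musco and R.~T. Witter. Provably accurate Shapley value estimation via leverage score sampling. In \emph{International Conference on Learning Representations}, 2025.

\bibitem{shapley} L.~S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317, 1953.

\bibitem{tamine} M.~Tamine, B.~Heymann, M.~Vono, and P.~Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.

\bibitem{wayS} L.~Watson, R.~Andreeva, H.-T. Yang, and R.~Sarkar. Differentially private Shapley values for data evaluation. arXiv:2206.00511, 2022.

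\bibitem{accelerated} L.~Watson, Z.~Kujawa, R.~Andreeva, H.-T. Yang, T.~Elahi, and R.~Sarkar. Accelerated Shapley value approximation for data evaluation. arXiv:2311.05346, 2023.

\bibitem{wu} M.~Wu, R.~Jia, C.~Lin, W.~Huang, and X.~Chang. Variance reduced Shapley value estimation for trustworthy data valuation. arXiv:2210.16835, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The expected number of samples is at most $\sum_km_k\le\frac{\pi^2}{6}m_1$, as claimed. If $\alpha>c/2$, the error is at most $\frac cnH_{n-1}\le\frac cn(1+\frac{n-2}2)=\frac c2<\alpha$. So let $\alpha\le c/2$.

Layers with $p_k=1$ are computed exactly. For each coalition $C$ in any other layer $k$, put
\[
T_C=\frac\Lambda\alpha\cdot\frac{v_i(C)}{nm_k}\,\mathbf 1[C\in S_k],
\qquad\text{so that}\qquad
Z:=\frac\Lambda\alpha(\hat\sv_i-\sv_i)=\sum_C(T_C-\E T_C).
\]
The $T_C$ are independent, and~\eqref{eq:decay} gives $\abs{T_C}\le\frac{2\alpha k}{cn}\le\frac kn\le1$. Thus layer $k$ contributes at most $m_k\bigl(\frac{2\alpha k}{cn}\bigr)^2=\frac{2\Lambda}{n^2}$ to $V:=\sum_C\E T_C^2$. Layer 1 has only $n-1$ coalitions, so it also contributes at most $\frac{n-1}{n^2}$. Since $4(n-1)\le n^2$ and $8(n-2)\le n^2$,
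\[
V\le\frac{n-1}{n^2}+(n-2)\frac{2\Lambda}{n^2}\le\frac{1+\Lambda}4 .
\]
For $\abs t\le1$ we have $e^{3t/2}\le1+\frac32t+2t^2$, because the remaining terms of the power series sum to at most $(e^{3/2}-\frac52)t^2\le2t^2$. Put $t=\pm T_C$, take expectations and use $1+x\le e^x$ to get $\E e^{\pm\frac32(T_C-\E T_C)}\le e^{2\E T_C^2}$. By independence and Markov's inequality,
\[
\Pr(\abs{\hat\sv_i-\sv_i}\ge\alpha)=\Pr(\abs Z\ge\Lambda)\le2e^{-\frac32\Lambda+2V}\le2\sqrt e\,e^{-\Lambda}<4e^{-\Lambda}.
\]
The last quantity equals $2\beta/n\le\beta$ in case (a), and $\beta$ in case (b). \qed

\section{Proof of Observation~\ref{obs:limits}}

In this game $v_i(\emptyset)=0$, and $v_i(C)=c/k$ on layer $k\ge1$. Note that $\Lambda\ge\ln4>1$.

(a) Take $k=\lceil c\Lambda/\alpha\rceil$, which is less than $n$ for large $n$. Then $\frac1{8\Lambda}\le m_k\le\frac1{2\Lambda}<1$, and the layer mean is $c/k\le\alpha/\Lambda<\alpha$. If $S_k$ is nonempty, then $\hat\phi_i^k\ge\frac c{km_k}=\frac{2\alpha^2k}{c\Lambda}\ge2\alpha$. This happens with probability at least $1-e^{-m_k}=\Omega(1/\ln n)$.

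(b) Take $\alpha=2c\Lambda$, so that $m_k=\frac1{8\Lambda k^2}<1$ for all $k$. The only coalition in layer $n-1$ is drawn with probability $m_{n-1}$. When it is drawn,
\[
\hat\sv_i\ge\frac c{n(n-1)m_{n-1}}=\frac{8c\Lambda(n-1)}n\ge2\alpha,
\qquad\text{while}\qquad \sv_i\le\frac c2<\alpha .
\]
The failure probability is therefore at least $\frac1{8\Lambda(n-1)^2}$. This exceeds $\beta$ for small $\beta$, since $\beta\ln(2n/\beta)\to0$ as $\beta\to0$. \qed

\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

If $\alpha>c/2$, no record $j\neq i$ is used, and both claims hold. So let $\alpha\le c/2$. A fraction $k/(n-1)$ of the coalitions in layer $k$ contain $j$.

(a) The expected number of sampled coalitions containing $j$ is at most $\sum_k\frac k{n-1}m_k=\frac{m_1H_{n-1}}{n-1}$.

(b) Fix neighbours that differ in record $j$. Write $\hat\sv_i=A+B$, where $B$ collects the terms from coalitions containing $j$. Then $A$ is independent of $B$, and has the same law for both datasets. For $C\in\C_k$ let $b_C=c/(nkw_kp_k)$. For either dataset,
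\[
\abs B\le W:=\sum_{C\ni j}b_C\,\mathbf 1[C\text{ is sampled}],
\qquad
\E W=\sum_{k=1}^{n-1}\frac k{n-1}\cdot\frac c{nk}=\frac cn .
\]
If $p_k<1$, then $b_C=ck/(nm_1)\le\sigma$. Since $e^x\le1+2x$ on $[0,1]$, we get $1+p_k(e^{b_C/\sigma}-1)\le e^{2p_kb_C/\sigma}$. This inequality also holds when $p_k=1$. Multiplying over $C\ni j$ gives $\E e^{W/\sigma}\le e^{2c/(n\sigma)}$, and Jensen's inequality gives $\E e^{-W/\sigma}\ge e^{-c/(n\sigma)}$.

The density $f$ of $A+r$ is a mixture of Laplace densities of scale $\sigma$. Hence $e^{-\abs b/\sigma}\le f(x-b)/f(x)\le e^{\abs b/\sigma}$ for all real $x$ and $b$. For either dataset, the output density $\E f(x-B)$ therefore lies between $e^{-c/(n\sigma)}f(x)$ and $e^{2c/(n\sigma)}f(x)$. The ratio of the two output densities is at most $e^{3c/(n\sigma)}\le e^\epsilon$. \qed

\myparagraph{Comparison of noise scales.} Let $\Lambda=\ln(2n/\beta)$, $\alpha\le c/2$, $\epsilon\le1$ and $n\ge6$. With $c$ equal to the stability constant used there, the scale in~\cite[Theorem 3.5]{wayS} is
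\[
\sigma_0=\frac{2c}{\epsilon'}\cdot\frac{\sum_km_k/k}{\sum_km_k},
\qquad
\epsilon'=\ln\Bigl(1+\frac{e^\epsilon-1}p\Bigr),
\qquad
p=\frac{c^2\ln n}{2\alpha^2n}\ln\frac n\beta\ge\frac{2\ln^2n}n .
\]
Since $\sum_km_k\le2m_1$, we have $\sigma_0\ge c/\epsilon'$. Also $(e^\epsilon-1)/p\le n\epsilon/\ln^2n\le n\epsilon/3$. Thus $\epsilon'\le n\epsilon/3$ and $\epsilon'\le\ln(1+n/3)\le\Lambda\le m_1$, so $\sigma_0$ meets the condition of Theorem~\ref{thm:dp}(b).

\end{document}
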